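\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\step}[2]{\par\smallskip\textit{Step #1: #2.}}

\title{Windfalls and Substitutable Partners\\ in Coalitional Bargaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A windfall adds the same amount to the surplus of every feasible coalition. We ask when it leaves every player weakly better off in the stationary no-delay equilibria of random-proposer bargaining that ends once a coalition forms. A characteristic function has \emph{substitutable partners} if it is $M^\natural$-concave on the coalitions containing any given player. Under this condition there is at most one no-delay payoff vector, and a windfall lowers none of its coordinates. If the condition fails, then for suitable additive shifts of surplus, recognition probabilities, and discount factors, a windfall of any prescribed size removes almost all of some player's payoff. The condition coincides with $M^\natural$-concavity when any two feasible coalitions intersect, and it is automatic when coalitions have at most two members. With additive productivities of either sign, it singles out simple majority among decisive voting rules. We also prove a converse to Evdokimov's uniqueness theorem. After one player and one unproductive post are added, every characteristic function that is not $M^\natural$-concave admits shifts and bargaining parameters that produce multiple no-delay payoff vectors, and others under which a windfall lowers expected total surplus.
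\end{abstract}

\section{Introduction}

Part of the surplus over which coalitions bargain often does not depend on who joins. Any government controls the revenue from natural resources, and any consortium that wins a contract collects the same subsidy. An increase in this common component, which we call a windfall, favors no player and preserves every difference between coalition values. Can it nevertheless make somebody worse off? If it can, that player has a reason to obstruct an opportunity that enriches every coalition.

We study the question in the model of \citet{evdokimov2026}, which builds on \citet{baron1989} and \citet{compte2010}. A randomly recognized player proposes a coalition and a division of its surplus, and the first agreement ends the game. Evdokimov proves that stationary expected payoffs are unique if the characteristic function is $M^\natural$-concave and every equilibrium is no-delay. Under the same hypotheses he signs the effects of a player's productivity and patience on her own payoff. A windfall concerns all payoffs at once. We show that its effect separates substitutes from complements exactly.

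There are three main results. First, say that partners are substitutable if the characteristic function is $M^\natural$-concave on the coalitions available to each proposer. Theorem~\ref{thm-monotone} shows that there is then at most one no-delay equilibrium payoff vector. If one exists, then one also exists after a windfall of size $c$, and each player gains between $0$ and $c$. The case $c=0$ extends Evdokimov's uniqueness theorem to a strictly larger class of characteristic functions.

Second, the condition is necessary if the conclusion is to hold for all recognition probabilities, discount factors, and additive shifts of surplus. Theorem~\ref{thm-loss} shows that, whenever partners are not substitutable, these parameters can be chosen so that a given windfall takes away an arbitrarily large fraction of one player's payoff. The players and feasible coalitions are unchanged, and the loss occurs for every selection of equilibria. Under a majority or supermajority rule, $M^\natural$-concavity is therefore precisely the condition for windfalls to be harmless in this sense.

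Third, $M^\natural$-concavity is also the limit of uniqueness, once the game may be enlarged slightly. Require every coalition to staff one unproductive post, which can be held by one designated player or by one newcomer. This operation preserves $M^\natural$-concavity. Theorem~\ref{thm-twin} shows that, applied to any other characteristic function, it produces multiple no-delay payoff vectors for suitable parameters. For other parameters it produces a windfall that lowers expected total surplus by an arbitrarily large multiple of the windfall.

The proof of Theorem~\ref{thm-monotone} compares two equilibria directly. A player's continuation payoff is the price of recruiting her. It depends on how often she is included and on the surplus she obtains as proposer. Standard exchange arguments control the first channel. The second is harder, because proposer surpluses differ across players and depend on all prices. The main step is Lemma~\ref{lem-comparison}: when prices rise, a recruited player whose price rises most loses at least as much proposer surplus as any connected player whose price stays fixed.

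The closest result in spirit is due to \citet{fujishige2017}. They show that reductions in costs or demands in a nonatomic congestion game never raise the cost of a resource exactly when each population's minimal strategies are the bases of a matroid. Our Lemma~\ref{lem-demand} plays the role of their exchange argument, and we follow them in deriving necessity from an edge of a polytope. Their cost functions are exogenous and their equilibria minimize a convex potential, so the second channel above has no counterpart in their model. Theorem~\ref{thm-twin} is modeled on the maximal domain theorem of \citet{gul1999} for Walrasian equilibrium. Its proof finds the pattern of ties in Example~2 of \citet{evdokimov2026} behind every violation of $M^\natural$-concavity.

Monotonicity in the available resources is a classical axiom for cooperative solutions \citep{megiddo1974,kalai1977,chun1988}. In noncooperative bargaining over a fixed pie, as in \citet{eraslan2002} and \citet{eraslan2013}, it holds trivially because a windfall rescales the game. The question has content when members affect the size of the pie, as in \citet{casas2019} and \citet{evdokimov2023}. The loss of total surplus in Theorem~\ref{thm-twin} resembles the voracity effect of \citet{tornell1999}, but here it operates through the exclusion of productive partners.

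Section~\ref{sec-model} describes the game, and Section~\ref{sec-examples} gives examples of harmful windfalls. Section~\ref{sec-partners} introduces substitutable partners. Sections~\ref{sec-monotone} and~\ref{sec-converse} contain the positive result and its converses. Section~\ref{sec-applications} treats networks and voting rules, and Section~\ref{sec-conclusion} closes with open questions. Longer proofs are in the appendix.

\section{The model}\label{sec-model}

The players are $N=\{1,\dots,n\}$, with $n\ge2$. A family $\W$ of non-empty coalitions is feasible, and $\W^i=\{C\in\W:i\in C\}$ is non-empty for every $i$. The characteristic function is $\chi:\W\to\mathbb R_{++}$. In each period, player $i$ is recognized with probability $p_i>0$, where $\sum_ip_i=1$. She passes, or proposes some $C\in\W^i$ with a nonnegative division of $\chi(C)$ among its members. If they all accept, the game ends and non-members receive zero. Otherwise play moves to the next period. Player $i$ is risk neutral and has discount factor $\delta_i\in(0,1)$.

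An \emph{equilibrium} is a stationary subgame perfect equilibrium with weakly undominated voting. We write $z_C=\sum_{i\in C}z_i$, $C+i=C\cup\{i\}$, and $C-i=C\setminus\{i\}$.

\subsection{Expected payoffs}

For a price vector $z\in\mathbb R^n$, let
\[
V_i(z)=\max_{C\in\W^i}\bigl(\chi(C)-z_C\bigr),\qquad S_i(z)=\max\{V_i(z),0\},
\]
and let $\D_i(z)$ be the set of coalitions attaining $V_i(z)$. Payoffs are discounted continuation payoffs. By Proposition~1 of \citet{evdokimov2026}, $y\in\mathbb R_+^n$ is an equilibrium payoff vector if and only if each proposer $k$ has a distribution $\rho_k$ over the actions attaining $S_k(y)$, with passing worth zero, such that
\begin{equation}\label{eq-payoff}
\Bigl(\frac1{\delta_i}-\mu_i\Bigr)y_i=p_iS_i(y),\qquad i\in N.
\end{equation}
Here $\mu_i\in[p_i,1]$ is the probability that the recognized player passes or forms a coalition containing $i$.

An equilibrium is \emph{no-delay} if $V_i(y)>0$ for all $i$. Its expected total surplus is then
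\[
\Pi(y)=\sum_{k\in N}p_k\sum_C\rho_k(C)\chi(C)=\sum_{i\in N}\frac{y_i}{\delta_i}.
\]
A game \emph{satisfies ND} if all its equilibria are no-delay. This holds if all singletons are feasible, and also if $\W$ is upward closed and $\chi$ is monotone \citep[Section~4.1 and Proposition~A.1]{evdokimov2026}.

A \emph{quasi-equilibrium} is a pair $(y,\rho)$ satisfying \eqref{eq-payoff} in which nobody passes and each $\rho_k$ is supported on $\D_k(y)$. It is a no-delay equilibrium exactly when all $y_i$ are positive. Quasi-equilibria always exist. To see this, apply Kakutani's theorem to the correspondence that replaces $y_i$ by $p_iS_i(y)/(1/\delta_i-\mu_i)$ and $\rho_k$ by the distributions on $\D_k(y)$, with $y_i$ confined to $[0,\delta_i\max\chi/(1-\delta_i)]$. The same argument works if the distributions of some proposers are held fixed and are not required to be optimal.

\subsection{Windfalls and variants}

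A \emph{windfall} of size $c\ge0$ replaces $\chi$ by $\chi+c$ on $\W$. A \emph{variant} of $\chi$ is a strictly positive function
\[
\widehat\chi(C)=\chi(C)+w_C+b,\qquad C\in\W,
\]
where $w\in\mathbb R^n$ and $b\in\mathbb R$. Variants differ in individual productivities and in the common component of surplus, but they have the same interactions among players.

\begin{definition}
The function $\chi$ is \emph{windfall monotone} if the following holds for every variant $\widehat\chi$, all $p$ and $\delta$, and every $c>0$. If $y$ and $y'$ are no-delay equilibrium payoff vectors for $\widehat\chi$ and $\widehat\chi+c$, respectively, then $y\le y'$.
\end{definition}

The quantifier over variants matters. For constant $\chi$ and any $\W$, a windfall merely rescales the equilibrium payoffs. Section~\ref{sec-voting} shows that this can change completely once productivities differ.

\section{Harmful windfalls}\label{sec-examples}

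In the first example, two players are useful only together.

\begin{example}\label{ex-loss}
Let $n=3$, $\W=\{\{3\},N\}$, $p_i=\frac13$, and $\delta=(\frac9{10},\frac12,\frac34)$. Let $\chi(\{3\})=6+c$ and $\chi(N)=16+c$, where $0\le c\le14$. The equilibrium payoff vector is unique. It equals $(9,1,3)$ at $c=0$ and $(\frac{15}2,\frac52,10)$ at $c=14$.

To verify this, put $s=\chi(N)-y_N$. If $s\le0$, then $y_1=y_2=0$ and $y_3\ge\chi(N)$, so $S_3(y)=0$, contradicting \eqref{eq-payoff}. Thus ND holds. If player 3 proposes $\{3\}$ with probability $x$, then
\[
y_1=\frac{3s}{1+3x},\qquad y_2=\frac{s}{3+x},\qquad y_3=\max\{s,\,6+c-y_3\}.
\]
If $y_1+y_2<10$, then $x=0$ and $s>3$, which gives $y_1+y_2>10$. If $y_1+y_2>10$, then $x=1$ and $s<10$, which gives $y_1+y_2<10$. Hence $y_1+y_2=10$ and $s=y_3=3+c/2$. These equations determine $x$, which rises from $0$ to $1$ as $c$ rises from $0$ to $14$.
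\end{example}

The windfall makes proposing more valuable for players 1 and 2, so both ask for more. Player 3 will not pay more than $10$ for the pair, and she responds by excluding both more often. Exclusion is especially costly for the patient player 1, who ends up paying for the gain of player 2.

Delay is a separate source of losses, which explains our focus on no-delay equilibria. In Example~1 of \citet{evdokimov2026}, three players with $p_i=\frac13$ and $\delta_i=\frac9{10}$ bargain under majority rule. Coalition $\{2,3\}$ is worth $1$ and the other majorities are worth $\frac25$. This function is $M^\natural$-concave, and in one equilibrium player 1 passes while the others each obtain $\frac37$. After a windfall of $\frac1{10}$, there is a no-delay equilibrium in which they each obtain only $\frac{33}{85}$. In it, players 2 and 3 recruit each other, and player 1 recruits one of them with equal probabilities.

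\section{Substitutable partners}\label{sec-partners}

\subsection{The exchange condition}

A function $f$ on a non-empty family $\mathcal F\subseteq2^N$ is \emph{$M^\natural$-concave} if, for all $C,D\in\mathcal F$ and $i\in C\setminus D$, there are $C',D'\in\mathcal F$ with
\begin{equation}\label{eq-exchange}
f(C)+f(D)\le f(C')+f(D'),
\end{equation}
where $(C',D')$ is either $(C-i,D+i)$ or $(C-i+j,D+i-j)$ for some $j\in D\setminus C$. We call this operation \emph{moving $i$ from $C$ to $D$}. Adding prices or a constant to $f$ does not affect \eqref{eq-exchange}.

\begin{definition}
The function $\chi$ has \emph{substitutable partners} if its restriction to $\W^k$ is $M^\natural$-concave for every $k\in N$.
\end{definition}

Equivalently, the exchange \eqref{eq-exchange} is required only of feasible coalitions that intersect. The condition is inherited by variants. It coincides with $M^\natural$-concavity if any two feasible coalitions intersect, and Section~\ref{sec-networks} shows that it is weaker in general.

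We use two standard properties of $M^\natural$-concave functions \citep[Section~3.3]{murota2016}. With substitutable partners, they say that if $z\le z'$ and $C\in\D_k(z)$, then:
\begin{description}
\item[(GS)] some coalition in $\D_k(z')$ contains $\{i\in C:z_i=z_i'\}$;
\item[(LAD)] some coalition in $\D_k(z')$ has at most $|C|$ members.
\end{description}
The first is the gross substitutes property of \citet{kelso1982}, which is equivalent to $M^\natural$-concavity \citep{fujishige2003}. The second is the law of aggregate demand.

\subsection{Recruitment and proposer surpluses}

Throughout this subsection, $\chi$ has substitutable partners. The first lemma is a version of a familiar fact: demand does not shift toward the players whose prices rise most.

\begin{lemma}\label{lem-demand}
Let $C\in\D_k(z)$ and $C'\in\D_k(z+h)$ be contained in $R+k$, where $R\subseteq N$. Suppose that $\max_{i\in R}h_i>0$, and let $H$ be the set of players in $R$ attaining this maximum. Then $|C'\cap H|\le|C\cap H|$.
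\end{lemma}

The next two lemmas compare different proposers. Call $\W$ \emph{connected} if any two players are joined by a chain of intersecting feasible coalitions. Let $V(z)=\max_kV_k(z)$.

\begin{lemma}\label{lem-top}
Suppose that $\W$ is connected, $C\in\D_l(z)$, and $|C|\ge3$. Then $V_i(z)=V(z)$ for every $i\in C-l$. Moreover, for every player $k$, some coalition in $\D_k(z)$ contains a member of $C-l$ other than $k$.
\end{lemma}

Thus a proposer who recruits at least two partners takes them from among the players with the highest proposer surplus. A proposer who recruits only one partner need not do so. The following inequality covers both cases. Say that $j$ is \emph{recruited at $z$} if she belongs to a coalition in $\D_k(z)$ for some $k\ne j$.

\begin{lemma}\label{lem-comparison}
Suppose that $\W$ is connected and $j$ is recruited at $z$. If $g\in\mathbb R^n_+$ satisfies $g_j=\max_ig_i$ and $g_l=0$, then
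\[
V_l(z)-V_l(z+g)\le V_j(z)-V_j(z+g).
\]
\end{lemma}

All three lemmas are proved in Appendix~\ref{app-lemmas}. For the last one, we raise prices gradually. While $l$ recruits at least two partners, they belong to the best coalition overall, so $V_l$ falls no faster than $V$. Since $V_j$ starts at $V$, it falls at least as much over this phase. Afterwards $l$ pays at most one price increase, whereas the largest increase is subtracted from every coalition available to $j$.

\section{Monotonicity under substitutable partners}\label{sec-monotone}

\begin{theorem}\label{thm-monotone}
Suppose that $\chi$ has substitutable partners and that the game $(\chi,p,\delta)$ has a no-delay equilibrium. Then, for every $c\ge0$, the game $(\chi+c,p,\delta)$ has exactly one no-delay equilibrium payoff vector $y(c)$. For $0\le c\le c'$,
\[
0\le y_i(c')-y_i(c)\le c'-c,\qquad i\in N.
\]
In particular, expected total surplus $\Pi(y(c))$ is nondecreasing in $c$.
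\end{theorem}

\begin{proof}
Let $(y,\rho)$ and $(y',\rho')$ be quasi-equilibria for $\chi$ and $\chi+c$, where $c\ge0$, and put $h=y'-y$. We show that $0\le h_i\le c$ for all $i$. This suffices. Taking $c=0$ shows that quasi-equilibrium payoffs are unique whenever partners are substitutable. If they are positive for $\chi$, they are then positive for $\chi+c$, and hence are no-delay equilibrium payoffs. Applying the bounds to $\chi+c$ and $\chi+c'$ finishes the argument.

The quasi-equilibrium conditions separate across the connected components of $\W$, and we will not use $\sum_ip_i=1$. We may therefore assume that $\W$ is connected. All $V_i$ and $\D_i$ below refer to $\chi$. A windfall leaves $\D_i$ unchanged and adds $c$ to $V_i$. Put $\sigma_i=c+V_i(y')-V_i(y)$. Equation \eqref{eq-payoff} gives
\begin{equation}\label{eq-sign}
\begin{aligned}
h_i>0\ \text{ and }\ \mu_i'\le\mu_i&\quad\Longrightarrow\quad\sigma_i>0,\\
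h_i<0\ \text{ and }\ \mu_i'\ge\mu_i&\quad\Longrightarrow\quad\sigma_i<0.
\end{aligned}
\end{equation}

\step{1}{Extreme payoff changes}
Let $R=\{i:\max\{\mu_i,\mu_i'\}>p_i\}$. Every coalition used by proposer $k$ under $\rho$ or $\rho'$ lies in $R+k$. Define
\[
(z_i,z_i')=(y_i,y_i')\quad\text{for }i\in R,\qquad z_i=z_i'=\max\{y_i,y_i'\}\quad\text{for }i\notin R.
\]
The coalitions used by $k$ under $\rho$ remain optimal at $z$, so $V_k(z)=V_k(y)-(z_k-y_k)$. The same holds for $\rho'$, $z'$, and $y'$. In particular, $\sigma_i=c+V_i(z')-V_i(z)$ for $i\in R$.

Suppose that $h$ is positive somewhere on $R$, and let $H$ be its set of maximizers on $R$. Averaging Lemma~\ref{lem-demand} over proposers and their coalitions gives $\mu'_H\le\mu_H$. Choose $j\in H$ with $\mu_j'\le\mu_j$. Since $j\in R$, we have $\mu_j>p_j$. Thus, by \eqref{eq-sign},
\begin{equation}\label{eq-j}
h_j=\max_{i\in R}h_i>0,\qquad j\text{ is recruited at }z,\qquad\sigma_j>0.
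\end{equation}
Symmetrically, if $h$ is negative somewhere on $R$, there is $l\in R$ with
\begin{equation}\label{eq-l}
h_l=\min_{i\in R}h_i<0,\qquad l\text{ is recruited at }z',\qquad\sigma_l<0.
\end{equation}

\step{2}{No player in $R$ loses}
Otherwise, take $l$ as in \eqref{eq-l}. If $z'\le z$, then $\sigma_l\ge c\ge0$, a contradiction. So there is also a player $j$ as in \eqref{eq-j}. Let $\bar z$ be the coordinatewise maximum of $z$ and $z'$. Apply Lemma~\ref{lem-comparison} from $z$ to $\bar z$, and then from $z'$ to $\bar z$ with the roles of $j$ and $l$ reversed:
\[
V_l(z)-V_l(\bar z)\le V_j(z)-V_j(\bar z),\qquad
V_j(z')-V_j(\bar z)\le V_l(z')-V_l(\bar z).
\]
Adding these inequalities gives $\sigma_j\le\sigma_l$, a contradiction. Hence $z\le z'$.

\step{3}{No player outside $R$ loses}
Suppose that $l\notin R$ and $h_l<0$. Since $\mu_l=\mu_l'=p_l$, we have $\sigma_l<0$. Also $V_l(z)=V_l(y)$ and $V_l(z')\le V_l(y')$, so
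\[
\sigma_l\ge c+V_l(z')-V_l(z).
\]
If $z'=z$, the right-hand side is nonnegative. Otherwise, take $j$ as in \eqref{eq-j}. Lemma~\ref{lem-comparison} with $g=z'-z$ shows that the right-hand side is at least $\sigma_j>0$. Both cases are contradictory, so $h\ge0$.

\step{4}{The upper bound}
Since $h\ge0$, we have $\sigma_i\le c-h_i$ for every $i$. If $i\notin R$ and $h_i>0$, then \eqref{eq-sign} gives $h_i<c$. If $h$ is positive somewhere on $R$, then \eqref{eq-j} gives $\max_{i\in R}h_i<c$.
\end{proof}

The comparison uses the payoff equations only through \eqref{eq-sign}, so it extends to risk-averse players. Let each player $i$ have a continuous, strictly increasing, concave utility $u_i$ with $u_i(0)=0$, and let $y_i$ be her reservation transfer. In a no-delay equilibrium $y_i>0$, and \eqref{eq-payoff} becomes
\[
\frac1{\delta_i}-\mu_i=p_i\,\frac{u_i(y_i+V_i)-u_i(y_i)}{u_i(y_i)}.
\]
The right-hand side is strictly decreasing in $y_i$ for fixed $V_i>0$, and strictly increasing in $V_i$. Hence \eqref{eq-sign} holds, and any two no-delay equilibria before and after a windfall satisfy $0\le y_i'-y_i\le c$. For a fixed pie and a quota rule, uniqueness with risk-averse players is due to \citet{eraslan2016}.

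\section{Converse results}\label{sec-converse}

Both converses start from a known description of the failure of $M^\natural$-concavity.

\begin{lemma}\label{lem-edge}
If $f:\mathcal F\to\mathbb R$ is not $M^\natural$-concave, there is $z\in\mathbb R^n$ such that $f(C)-z_C$ has exactly two maximizers $A$ and $B$, with $|A\setminus B|\ge2$.
\end{lemma}

\begin{proof}
A family is called $M^\natural$-convex if the zero function on it is $M^\natural$-concave. A function is $M^\natural$-concave if and only if its family of maximizers is $M^\natural$-convex at every price vector \citep[Theorem~3.6]{murota2016}. By Tomizawa's theorem, a family is $M^\natural$-convex if and only if every edge of the convex hull of its incidence vectors is parallel to a unit vector or to a difference of two unit vectors (\citealp[Theorem~17.1]{fujishige2005}; see also \citealp[Theorem~6]{tran2019}). Some family of maximizers therefore has an edge of neither form. Its endpoints can be labeled $A$ and $B$ so that $|A\setminus B|\ge2$. A small price change that exposes this edge leaves $A$ and $B$ as the only maximizers.
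\end{proof}

\subsection{Individual losses}

\begin{theorem}\label{thm-loss}
Suppose that $\chi$ does not have substitutable partners. For every $c>0$ and $\eta>0$, there are a variant $\widehat\chi$, parameters $p$ and $\delta$, and a player $i$ with the following properties. Both $(\widehat\chi,p,\delta)$ and $(\widehat\chi+c,p,\delta)$ satisfy ND, and $y_i'<\eta y_i$ for every equilibrium payoff vector $y$ of the first game and $y'$ of the second.
\end{theorem}

The proof, in Appendix~\ref{app-loss}, reproduces the mechanism of Example~\ref{ex-loss}. It gives almost all recognition probability to a proposer for whom two partners are complements. This confines every equilibrium to the prices near which she is indifferent between $A$ and $B$. The loser's payoff in this construction is small in absolute terms even before the windfall. Theorems~\ref{thm-monotone} and~\ref{thm-loss} together answer our question.

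\begin{corollary}\label{cor-iff}
A characteristic function is windfall monotone if and only if it has substitutable partners. If any two feasible coalitions intersect, it is windfall monotone if and only if it is $M^\natural$-concave.
\end{corollary}

\subsection{Multiplicity and total surplus}

Fix $j\in N$ and add a player $0$. Suppose that every coalition must assign either $0$ or $j$ to a post whose holder takes no part in production. The resulting \emph{twin extension} of $\chi$ at $j$ has feasible family
\[
\widetilde\W=\{C+0:C\in\W\}\cup\{C+j:C\in\W,\ j\notin C\},
\]
and its characteristic function $\widetilde\chi$ assigns $\chi(C)$ to each of the listed coalitions.

\begin{theorem}\label{thm-twin}
If $\chi$ is $M^\natural$-concave, then every twin extension is windfall monotone, and each of its variants has at most one no-delay equilibrium payoff vector for any $p$ and $\delta$. If $\chi$ is not $M^\natural$-concave, it has a twin extension with both of the following properties.
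\begin{enumerate}[(i)]
\item For some variant and some $p$ and $\delta$, the game satisfies ND and has at least two equilibrium payoff vectors.
\item For every $K>0$, there are a variant, parameters $p$ and $\delta$, and a windfall $c>0$ such that ND holds before and after the windfall, and $\Pi(y')<\Pi(y)-Kc$ for all equilibrium payoff vectors $y$ before it and $y'$ after it.
\end{enumerate}
\end{theorem}

Consequently, a class of characteristic functions that is closed under variants and twin extensions guarantees uniqueness under ND if and only if all its members are $M^\natural$-concave.

The proof is in Appendix~\ref{app-twin}. Take $1,2\in A\setminus B$ and give player 2 a twin. The three coalitions $A+0$, $B+0$, and $B+2$ are then tied. On players $0,1,2$ they consist of the whole trio and two singletons, as in Example~2 of \citet{evdokimov2026}. A windfall makes player 1 more expensive, so each twin drops both her and the other twin. The twins become cheaper, which raises player 1's payoff again. Strong feedback of this kind gives multiplicity. At a critical strength, a very small windfall switches both twins to the less productive coalitions.

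\section{Applications}\label{sec-applications}

Theorem~\ref{thm-monotone} applies to the no-delay equilibria of the joint venture and government formation models of \citet[Section~6]{evdokimov2026}, whose characteristic functions are $M^\natural$-concave. We add two applications.

\subsection{One agreement in a network}\label{sec-networks}

Suppose that every feasible coalition has at most two members. The feasible pairs are the links of a network, and $\chi$ assigns them arbitrary positive values. For distinct $C,D\in\W^k$, the exchange \eqref{eq-exchange} holds with $(C',D')=(D,C)$. Partners are therefore substitutable.

\begin{corollary}
If all feasible coalitions have at most two members, then every characteristic function is windfall monotone, and there is at most one no-delay equilibrium payoff vector for any $p$ and $\delta$. If all singletons are also feasible, the equilibrium payoff vector is unique.
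\end{corollary}

These functions need not be $M^\natural$-concave. With four players, let $\{1,2\}$ and $\{3,4\}$ be worth $2$ and all other pairs be worth $1$. Then \eqref{eq-exchange} fails for the two valuable links. This also shows that the twin cannot be omitted from Theorem~\ref{thm-twin}. The setting differs from that of \citet{manea2011}, who proves payoff uniqueness when links are drawn at random and agreeing players are replaced. Here the proposer chooses her partner and only one agreement is reached.

\subsection{Voting rules with productive members}\label{sec-voting}

A family $\W$ is \emph{decisive} if it is upward closed and contains exactly one of $C$ and $N\setminus C$ for every $C\subseteq N$. Weighted majority rules without ties are examples. Let surplus be additive, so that $\chi(C)=b+w_C>0$ on $\W$, where productivities may have either sign. These functions are the variants of a constant function.

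\begin{corollary}
Under a decisive rule $\W$, additive surplus is windfall monotone if and only if $\W=\{C:|C\cap T|>|T|/2\}$ for some set $T$ with an odd number of players.
\end{corollary}

\begin{proof}
Any two feasible coalitions intersect. By Corollary~\ref{cor-iff}, we must determine when $\W$ is $M^\natural$-convex. Under the displayed rule, take $C,D\in\W$ and $i\in C\setminus D$. Either $C-i$ is feasible and $i$ can be transferred, or $i\in T$ and she can be exchanged for a member of $(D\setminus C)\cap T$.

Conversely, let $\W$ be $M^\natural$-convex, and let $T$ be the union of its minimal members. Take a feasible coalition $C$ of minimum size $q$, and any $e\in T\setminus C$. Moving $e$ to $C$ from a minimal feasible coalition containing her shows that $C-j+e\in\W$ for some $j\in C$. Suppose that $C-i+e\notin\W$ for another $i\in C$, and put $O=N\setminus C$. By decisiveness, $O-e+i$ and $O+j$ are feasible. Moving $i$ from the first to the second shows that one of $O-e$, $O$, and $O-e+j$ is feasible. But the first two are disjoint from $C$, and the third is disjoint from $C-j+e$.

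Hence $C-i+e\in\W$ for all $i\in C$ and $e\in T\setminus C$. By iteration, every $q$-element subset of $T$ is feasible, so $\W=\{D:|D\cap T|\ge q\}$. Decisiveness gives $|T|=2q-1$.
\end{proof}

Apart from players who have no vote, equal voting weights are thus the only decisive arrangement that protects everybody from a windfall at all productivities.

\section{Conclusion}\label{sec-conclusion}

Across all variants and bargaining parameters, windfalls weakly raise every no-delay payoff exactly when each proposer regards her partners as substitutes. The same condition makes no-delay payoffs unique. If uniqueness must also survive a twin extension, $M^\natural$-concavity is necessary.

Our converses use a dominant proposer and unequal discount factors. We do not know which characteristic functions remain safe under uniform recognition and a common discount factor. Another open question is how large a player's loss can be relative to total surplus when complementarities are weak.

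\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem-demand}--\ref{lem-comparison}}\label{app-lemmas}

\begin{proof}[Proof of Lemma \ref{lem-demand}]
Among pairs violating the conclusion, choose one with the smallest symmetric difference. Take $i\in(C'\setminus C)\cap H$ and move her from $C'$ to $C$. Let $E$ replace $C$ and let $E'$ replace $C'$. If $j$ is the player moved in return, then
\[
\bigl[\chi(E)-z_E\bigr]+\bigl[\chi(E')-(z+h)_{E'}\bigr]\ge V_k(z)+V_k(z+h)+h_i-h_j.
\]
If nobody moves in return, the same inequality holds without $h_j$. Since $E,E'\in\W^k$ and $h_i>0$, some $j$ does move, and $h_j\ge h_i$. As $j\in C\setminus C'\subseteq R$, we have $j\in H$ and $E\in\D_k(z)$. Then $|E\cap H|=|C\cap H|$, so $(E,C')$ is a violating pair with a smaller symmetric difference.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-top}]
Write $f(E)=\chi(E)-z_E$.

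\step{1}{The recruits have a common surplus}
Fix $i\in C-l$ and $E\in\D_i(z)$. If $l\in E$, then $f(C)\ge f(E)$, so $C\in\D_i(z)$. Otherwise, move $l$ from $C$ to $E$, which is possible because both contain $i$. The coalition that receives $l$ has value at most $f(C)$, so the other has value at least $f(E)$. In either case, some coalition in $\D_i(z)$ contains $C-l$.

It follows that all members of $C-l$ have the same value $V_i(z)=v\ge f(C)$. Since $|C-l|\ge2$, the last assertion of the lemma also follows for every $k\in C$.

Obtain $z^*$ from $z$ by lowering $z_l$ by $v-f(C)$, and write $f^*(E)=\chi(E)-z_E^*$. Considering separately the coalitions with and without $l$, we get
\begin{equation}\label{eq-stable}
f^*(E)\le v=f^*(C)\qquad\text{for every feasible }E\text{ that meets }C.
\end{equation}

\step{2}{Neighbors of $C$}
Call $k$ a \emph{neighbor} if some feasible coalition contains $k$ and meets $C$. For a neighbor $k\notin C$, let $E$ maximize $f^*$ among such coalitions. Move $k$ from $E$ to $C$, and let $E_k$ be the coalition that receives her. The other resulting coalition still meets $C$, so \eqref{eq-stable} implies $f^*(E_k)\ge f^*(E)$. Thus $E_k$ solves the same maximization problem, and $|E_k\cap C|\ge|C|-1\ge2$.

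Now let $F\in\W^k$ be disjoint from $C$. Move a member of $E_k\cap C$ from $E_k$ to $F$. Both resulting coalitions contain $k$ and meet $C$, so $f^*(E_k)+f^*(F)\le2f^*(E_k)$. Therefore $E_k\in\D_k(z^*)$.

\step{3}{Every player is a neighbor}
Let $k$ be a neighbor, and let $m\in F\in\W^k$. If $k\in C$, or if $k\notin C$ and $m\in E_k$, then $m$ is a neighbor by definition. Otherwise, moving $m$ from $F$ to $E_k$ produces a feasible coalition that contains $m$ and meets $C$. By connectedness, all players are neighbors.

By Step 2 and \eqref{eq-stable}, $V_k(z)\le V_k(z^*)\le v$ for all $k$, so $v=V(z)$. For $k\notin C$, apply (GS) from $z^*$ to $z$. It gives a coalition in $\D_k(z)$ containing $E_k-l$, and hence a member of $C-l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-comparison}]
Choose $k\ne j$ and $C\in\D_k(z)$ with $j\in C$. Slightly lowering the prices in $C$ and raising the others makes $C$ the unique maximizer for $k$, and this property is open. Both sides of the desired inequality are continuous in $z$. We may therefore assume that all feasible coalitions have distinct net values at $z$.

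Put $z(t)=z+tg$. Net values are distinct at all but finitely many $t\in[0,1]$. Call these $t$ regular, and let $C_l(t)$ be the unique member of $\D_l(z(t))$. By (LAD), its size is nonincreasing over regular $t$. Choose $\tau\in[0,1]$ so that $|C_l(t)|\ge3$ at regular $t<\tau$ and $|C_l(t)|\le2$ at regular $t>\tau$.

At regular $t>\tau$, the value $V_l(z(t))$ falls at rate $g_{C_l(t)}\le g_j$, because $g_l=0$. The value $V_j(z(t))$ falls at rate at least $g_j$. Thus $V_l$ falls by no more than $V_j$ on $[\tau,1]$.

It remains to treat $[0,\tau]$ when $\tau>0$. At regular $t<\tau$, Lemma~\ref{lem-top} shows that the unique coalition attaining $V(z(t))$ contains $C_l(t)-l$. Since $g\ge0$ and $g_l=0$,
\[
V_l(z)-V_l(z(\tau))\le V(z)-V(z(\tau)).
\]
We claim that $V_j(z)=V(z)$. If $|C|\ge3$, apply Lemma~\ref{lem-top} to $C$. If $C=\{k,j\}$, apply it to $C_l(0)$. Since $\D_k(z)=\{C\}$, its last assertion gives $j\in C_l(0)-l$, and its first assertion gives the claim. Finally, $V_j(z(\tau))\le V(z(\tau))$, so the right-hand side of the display is at most $V_j(z)-V_j(z(\tau))$.
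\end{proof}

\subsection{A dominant proposer}

From now on, write $r_i=1/\delta_i-1$ and let $\mathbb I\{\cdot\}$ be the indicator function. Error terms refer to $t\downarrow0$ and are uniform over the payoff vectors and proposal distributions considered.

\begin{lemma}\label{lem-dominant}
Fix $\psi:\W\to\mathbb R_{++}$, a player $k$, and $r_k>0$. Put $s_i=\max_{C\in\W^i}\psi(C)$. Consider games indexed by $t$ in which $p_i=O(t)$ and $p_i/r_i=O(t)$ for all $i\ne k$, and
\[
\chi_t(C)=\psi(C)+\frac{s_k}{r_k}\,\mathbb I\{k\in C\}+O(t).
\]
If $y\ge0$ satisfies \eqref{eq-payoff} for some $\mu_i\in[p_i,1]$, then $\chi_t(C)-y_C=\psi(C)+O(t)$ for all $C\in\W$. In particular, for small $t$, the game satisfies ND, $S_i(y)=s_i+O(t)$, and every coalition in $\D_i(y)$ maximizes $\psi$ on $\W^i$.
\end{lemma}

\begin{proof}
Equation \eqref{eq-payoff} gives $y_i\le(p_i/r_i)\max\chi_t$. Hence $y_k$ is bounded and $y_i=O(t)$ for $i\ne k$. Since $p_k$ and $\mu_k$ equal $1+O(t)$, player $k$'s equation gives
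\[
r_ky_k-\max\{s_k+s_k/r_k-y_k,\,0\}=O(t).
\]
The left-hand side has slope at least $r_k$ in $y_k$ and vanishes at $s_k/r_k$. Thus $y_k=s_k/r_k+O(t)$, and the assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm-loss}}\label{app-loss}

\begin{proof}
By Lemma~\ref{lem-edge}, there are $k$ and $z$ with $\D_k(z)=\{A,B\}$ and $|A\setminus B|\ge2$. Relabel the players so that $1,2\in A\setminus B$, and note that $k\notin\{1,2\}$.

\step{1}{Parameters}
Choose $b$ so that $\psi(C)=\chi(C)-z_C+b$ is positive on $\W$, and put
\[
\psi'(C)=\psi(C)+c-\tfrac c2\,\mathbb I\{k\in C\}.
\]
Let $s_i$ and $s_i'$ be the maxima of $\psi$ and $\psi'$ on $\W^i$. Then $s_i'\ge s_i+c/2$, with equality for $i=k$. On $\W^k$, both functions are maximized exactly at $A$ and $B$. Put $\beta=s_2+c/4$ and $\alpha=c/(4\beta)\in(0,1)$. Fix $r>0$ so small that $rs_1<c/4$ and $rs_1'<\eta\alpha s_1$.

Let $r_1=r$ and $r_i=1$ for $i\ne1$. Let $p_1=r^2t$, $p_2=t$, and $p_i=t^2$ for $i\notin\{k,1,2\}$, with the remaining probability assigned to $k$. Define the variant
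\[
\widehat\chi(C)=\psi(C)+s_k\,\mathbb I\{k\in C\}+t\beta\,\mathbb I\{2\in C\}.
\]
Lemma~\ref{lem-dominant} applies to $\widehat\chi$ with $\psi$, and to $\widehat\chi+c$ with $\psi'$. For small $t$, both games satisfy ND and $k$ proposes only $A$ or $B$. Players outside $\{k,1,2\}$ have payoffs $O(t^2)$. At an equilibrium payoff vector $y$ of either game, the advantage of $A$ over $B$ is therefore
\begin{equation}\label{eq-advantage}
t\beta-y_1-y_2+O(t^2).
\end{equation}

\step{2}{Before the windfall}
By \eqref{eq-payoff}, $y_1+y_2\le t(rs_1+s_2)+O(t^2)$. Hence \eqref{eq-advantage} is positive and $k$ always proposes $A$. Then $\mu_1=1+O(t)$, and
\[
y_1=trs_1+O(t^2).
\]

\step{3}{After the windfall}
Let $k$ propose $A$ with probability $x$. Both $\mu_1'$ and $\mu_2'$ equal $x+O(t)$, so $y_2'=ts_2'/(2-x)+O(t^2)$. If $x>0$, then \eqref{eq-advantage} is nonnegative at $y'$, which gives
\[
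1-x\ge s_2'/\beta-1+O(t)\ge\alpha+O(t).
\]
If $x=0$, then $1-x\ge\alpha$ as well. Thus $1/\delta_1-\mu_1'=r+1-x+O(t)\ge\alpha$ for small $t$, and
\[
y_1'\le tr^2s_1'/\alpha+O(t^2).
\]
By the choice of $r$, we have $y_1'<\eta y_1$ for all pairs of equilibria once $t$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{thm-twin}}\label{app-twin}

\begin{proof}
Viewed on the integer lattice, the twin extension at $j$ is the supremal convolution of $\chi$ with the zero function on $\{\{0\},\{j\}\}$, restricted to the unit cube. Convolution and restriction to a box preserve $M^\natural$-concavity \citep[Theorems~6.13 and~6.15]{murota2003}. The first assertion now follows from Theorem~\ref{thm-monotone}.

Suppose that $\chi$ is not $M^\natural$-concave. Take $z$, $A$, and $B$ from Lemma~\ref{lem-edge}, with $1,2\in A\setminus B$.

\step{1}{Parameters}
Form the twin extension at player 2 and put $z_0=z_2$. Choose $b$ so that $\psi(E)=\widetilde\chi(E)-z_E+b$ is positive on $\widetilde\W$. Its maximum, denoted by $s$, is attained exactly at $A+0$, $B+0$, and $B+2$.

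Fix constants $\lambda>0$ and $\gamma\in\mathbb R$. Let
\[
p_0=p_2=t^2,\quad r_0=r_2=\frac t{\sqrt\lambda},\quad w_0=w_2=st\sqrt\lambda,\qquad r_1=\frac12,\quad w_1=2s(1-2t^2).
\]
For $i\notin\{0,1,2\}$, let $p_i=t^4$, $r_i=1$, and $w_i=0$. Player 1 receives the remaining recognition probability. Consider the variant
\[
\chi_t(E)=\psi(E)+w_E+\gamma t^2.
\]
Lemma~\ref{lem-dominant} applies with $k=1$, so ND holds for small $t$.

Call $(y,\rho)$ \emph{admissible} if it satisfies \eqref{eq-payoff}, nobody passes, player 1 proposes $A+0$, and each twin $i\in\{0,2\}$ proposes $B+i$ with some probability $x_i$ and $A+0$ otherwise. We do not require $x_i$ to be optimal. By Lemma~\ref{lem-dominant}, every equilibrium is admissible.

\step{2}{The twins' incentives}
Fix an admissible pair and write $y_i=w_i+t^2\xi_i$ for $i\in\{0,1,2\}$. The other payoffs are $O(t^4)$. Up to $O(t^4)$, the net values of $A+0$ and $B+i$ are, respectively,
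\begin{equation}\label{eq-net}
s+t^2(\gamma-\xi_0-\xi_1-\xi_2)\qquad\text{and}\qquad s+t^2(\gamma-\xi_i).
\end{equation}
By Lemma~\ref{lem-dominant}, $S_1$ is the net value of $A+0$, and the surplus $S_i$ of twin $i$ is the larger of these two net values. A twin who proposes $B+i$ excludes player 1 and the other twin. Hence \eqref{eq-payoff} gives
\begin{gather}
y_2=(t\sqrt\lambda-t^2\lambda x_0)S_2+O(t^3),\qquad y_0=(t\sqrt\lambda-t^2\lambda x_2)S_0+O(t^3),\label{eq-twins}\\
\bigl(\tfrac12+t^2(x_0+x_2)\bigr)y_1=(1-2t^2)S_1+O(t^4).\label{eq-one}
\end{gather}
Lemma~\ref{lem-dominant} gives $S_i=s+O(t)$ for $i\in\{0,1,2\}$. By \eqref{eq-twins}, $\xi_0$ and $\xi_2$ are bounded, and then \eqref{eq-net} gives $t^2\xi_1=O(t)$. Substituting into \eqref{eq-one} yields
\[
\tfrac32\xi_1=\gamma-\xi_0-\xi_2-2s(x_0+x_2)+O(t).
\]
Thus $\xi_1$ is bounded too, and $S_0$ and $S_2$ equal $s+O(t^2)$. Returning to \eqref{eq-twins}, we obtain
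\[
\xi_2=-s\lambda x_0+O(t),\qquad\xi_0=-s\lambda x_2+O(t).
\]
Let $t^2\Delta_i$ be the advantage of $B+i$ over $A+0$. By \eqref{eq-net}, $\Delta_0=\xi_1+\xi_2+O(t^2)$ and $\Delta_2=\xi_1+\xi_0+O(t^2)$. Therefore
\begin{equation}\label{eq-delta}
\Delta_i=\tfrac23\gamma+\tfrac23s(\lambda-2)(x_0+x_2)-s\lambda x_i+O(t),\qquad i\in\{0,2\}.
\end{equation}

\step{3}{Multiplicity}
Take $\lambda=11$ and $\gamma=-3s/4$. For each $x\in\{0,1\}$, hold the twins' proposals fixed at $x_0=x_2=x$. The fixed point argument of Section~\ref{sec-model} gives a solution of \eqref{eq-payoff} in which all other proposers choose maximizing coalitions. By Lemma~\ref{lem-dominant}, it is admissible and all proposer surpluses are positive. By \eqref{eq-delta},
\[
\Delta_0=s\bigl(x-\tfrac12\bigr)+O(t),\qquad\Delta_2=s\bigl(x-\tfrac12\bigr)+O(t).
\]
The prescribed proposals are thus optimal for small $t$, and both solutions are equilibria. Their payoffs differ because $\xi_2=-11sx+O(t)$. This proves (i).

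\step{4}{Loss of total surplus}
Take $\lambda=8$. Then \eqref{eq-delta} becomes
\[
\Delta_0=\tfrac23\gamma+4s(x_2-x_0)+O(t),\qquad\Delta_2=\tfrac23\gamma+4s(x_0-x_2)+O(t).
\]
Fix $\varepsilon>0$ and consider any equilibrium for small $t$. If $\gamma=-\varepsilon$, a twin with the weakly larger $x_i$ has $\Delta_i<0$, so $x_0=x_2=0$. If $\gamma=\varepsilon$, a twin with the weakly smaller $x_i$ has $\Delta_i>0$, so $x_0=x_2=1$.

The second game is obtained from the first by the windfall $c=2\varepsilon t^2$. The twins are recognized with total probability $2t^2$, and $\chi_t(A+0)-\chi_t(B+i)=2s+O(t)$. Hence, for all equilibria of the two games,
\[
\Pi(y')-\Pi(y)=2\varepsilon t^2-4st^2+O(t^3).
\]
Choosing $\varepsilon<2s/(K+1)$ and then $t$ sufficiently small proves (ii).
\end{proof}

\end{document}
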